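# The Worst-Case Complexity of the Projected Memoryless Broyden Family of Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Kou derived a two-parameter family of conjugate gradient methods from the self-scaling memoryless Broyden direction and left the dynamic choice of its Broyden parameter open. We study this family, without restarts, under their improved Wolfe conditions, for functions that are bounded below and have a Lipschitz gradient. The parameters lie in their standard intervals and depend only on the angle between the step and the change in the gradient. Under a monotonicity condition on this dependence, we determine the worst-case number of iterations needed to reach gradient norm ε, up to a constant factor in ε. For a Broyden parameter $\cos^{2r}$ of that angle, $0\le r\le1$, with the Oren–Luenberger scaling, the optimal order $\varepsilon^{-2}$ holds exactly when $r\ge1-\sqrt3/2$. Among constant parameters, only the DFP member with that scaling is globally convergent. For continuous choices, we also prove a trade-off between nonconvex complexity and speed on quadratics, which is sharp for quadratics in two variables.

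**Key words:** conjugate gradient method, memoryless Broyden family, worst-case complexity, global convergence, Wolfe line search.

## 1 Introduction

We are concerned with the problem
$$\min\ f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
under the following hypothesis.

**Assumption 1.1.** *We have $\inf f>-\infty$, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.*

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method takes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.2}$$
We allow any stepsize $\alpha_k>0$ with
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k+\eta_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.3}$$
where $0<\delta<\sigma<1$, $\eta_k\ge0$ and $\sum\eta_k<\infty$. The improved Wolfe conditions of Dai and Kou [7] imply (1.3). Our nonconvex examples use *strong Wolfe* steps, meaning that $\eta_k=0$ and $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. Such steps satisfy the conditions of [7].

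Following work of Dai and Liao [8] and Hager and Zhang [12], Dai and Kou chose $\beta_k$ by projecting the scaled memoryless BFGS direction onto the line $\{-g_{k+1}+\beta d_k\}$. At the end of their paper they did the same for the Broyden family, with Broyden parameter $\theta_k$ and scaling parameter $\tau_k$. Their formula [7, (6.5)] can be rearranged as
$$\beta_k=\omega_k\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\lambda_k\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}, \tag{1.4}$$
where
$$p_k=\frac{\|s_k\|^2\|y_k\|^2}{(s_k^Ty_k)^2},\quad \gamma_k=\frac{\tau_k\|s_k\|^2}{s_k^Ty_k},\quad \omega_k=\theta_k+\frac{1-\theta_k}{p_k},\quad \lambda_k=\omega_k+\frac{\gamma_k-1}{p_k}. \tag{1.5}$$
Here $\theta_k=1$ corresponds to BFGS, $\theta_k=0$ to DFP, and $\gamma_k=1$ to the Oren–Luenberger scaling recommended in [7]. The *truncated* method uses
$$\beta_k^+=\max\{\beta_k,\ \eta\,g_{k+1}^Td_k/\|d_k\|^2\},\qquad \eta\in[0,1). \tag{1.6}$$

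For $\theta_k=1$ and four choices of $\tau_k$, Theorem 4.4 of [7] gives $\liminf\|g_k\|=0$, provided that the method is truncated and the iterates are bounded. Dai and Kou raise the possibility of a dynamic $\theta_k$. We ask how far such a choice can improve their theorem. Can its two provisos be removed, can a complexity bound be added, and can the lower limit become a limit?

The closest negative results concern $\theta_k=1$. Powell [16] showed that the Polak–Ribière–Polyak method, which agrees with that member after exact steps, can cycle. His construction was developed in [6] and [5]. Diao [10] recently treated arbitrary strong Wolfe constants for a class of methods defined by conjugacy. Formula (1.4) gives up conjugacy when $\omega_k<1$. On the positive side, the nonconvex complexity bounds in [4, 13, 14] use restarts or safeguards on the direction, as convergence in [11] uses truncation. Worst-case rates for strongly convex functions are studied in [9]. We know of no earlier complexity analysis of (1.4) for general $\theta_k$.

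Our main result consists of matching upper and lower bounds, Theorems 3.1 and 4.3. As an illustration, take $\theta_k=p_k^{-r}$ and $\gamma_k=1$, with or without truncation. Under Assumption 1.1 alone, the guarantees are as follows.

| Exponent | $\liminf\lVert g_k\rVert=0$ | Worst-case iterations | $\lim\lVert g_k\rVert=0$ |
|---|---|---|---|
| $r=0$ | can fail | infinite | can fail |
| $0<r<1-\sqrt3/2$ | holds | $\Theta\big(\varepsilon^{-(1-2r)/(3r-2r^2)}\big)$ | can fail |
| $1-\sqrt3/2\le r<1/2$ | holds | $\Theta(\varepsilon^{-2})$ | can fail |
| $1/2\le r\le1$ | holds | $\Theta(\varepsilon^{-2})$ | holds |

In the third row the complexity is optimal, although the directions can become arbitrarily close to orthogonal to the gradients.

Section 2 gives the basic estimates. Section 3 proves the upper bound, and Section 4 constructs the examples. Section 5 shows what a complexity guarantee costs on quadratic functions. Section 6 discusses the scope of the results.

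## 2 The Family and Its Basic Properties

Suppose that $\theta_k$ and $\gamma_k$ are computed from $(s_k,y_k)$ and are unaffected by orthogonal changes of variables and by rescaling $x$ or $f$. Then they are functions of $p_k$. We therefore call a pair of functions
$$\theta(p)\in[0,1],\qquad \gamma(p)\in[1,p],\qquad p\ge1,$$
a *rule*, and set $\theta_k=\theta(p_k)$ and $\gamma_k=\gamma(p_k)$. These ranges are the convex Broyden class and the scaling interval [7, (6.1)]. The functions $\omega(p)$ and $\lambda(p)$ given by (1.5) satisfy
$$1/p\le\omega\le1,\qquad \omega\le\lambda\le2.$$
Unless stated otherwise, every result holds both with and without truncation. We assume that $g_k\neq0$, since otherwise the method stops.

Put $\Delta=f_1-\inf f+\sum\eta_k$. For $R\ge1$, let $\mathcal N(R)$ be the supremum of those $N$ for which some run of the method, on some function satisfying Assumption 1.1 and for some $\varepsilon>0$, has
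$$L\Delta\le R^2\varepsilon^2\qquad\text{and}\qquad \|g_k\|\ge\varepsilon\quad(1\le k\le N).$$

A *profile* is a nonincreasing function $h:(0,\infty)\to(0,1]$ such that $h=1$ on $(0,1]$ and $zh(z)$ is nondecreasing. For a constant $A\ge1$, we consider the hypotheses
$$\lambda(z^2)\le A\,h(z)\qquad(z\ge1), \tag{2.1}$$
$$\lambda(z^2)\ge h(z)/A\qquad(z\ge1). \tag{2.2}$$
The constants $C,C_1,\dots$, and those implied by $\lesssim$, depend only on $\delta,\sigma,\eta$ and $A$. Define
$$\varphi(z)=zh(z),\qquad \psi(z)=z\sqrt{h(z)},\qquad \Lambda(z)=h(z)^2h(\varphi(z)).$$
The functions $\varphi$ and $\psi$ are nondecreasing. Multiplying their argument by $c\ge1$ multiplies their value by at most $c$. The function $\Lambda$ is nonincreasing, and
$$\psi(\varphi(z))=z\sqrt{\Lambda(z)},\qquad \Lambda(z)\ge h(z)^3. \tag{2.3}$$
The complexity will be expressed through
$$\Phi_h(R)=R^2\sup\{\varphi(z)\Lambda(z):\ z>0,\ \Lambda(z)\ge R^{-2}\}. \tag{2.4}$$
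Note that $\Phi_h(R)/R^2$ is nondecreasing and at least 1.

We next describe one step geometrically. Let $u=d_k/\|d_k\|$ and
$$v_k=-g_k^Tu,\qquad E_k=\|g_k\|/v_k,\qquad D_k=v_k\|y_k\|,\qquad z_k=\sqrt{p_k}.$$
Write $g_{k+1}=-au+g_\perp$ and $y_k=(u^Ty_k)(u+t)$, where $g_\perp$ and $t$ are orthogonal to $u$. Then $\|t\|^2=p_k-1$, and (1.4) gives
$$d_{k+1}=wu-g_\perp,\qquad w=Ka+\omega_kt^Tg_\perp,\qquad K=\lambda_kp_k+1-\omega_k. \tag{2.5}$$
Truncation replaces $w$ by $\max\{w,(1-\eta)a\}$. We have
$$\lambda_kp_k\le K\le2\lambda_kp_k,\qquad K\ge1+\omega_k\|t\|^2. \tag{2.6}$$

**Lemma 2.1.** *Under (1.3), all directions are descent directions, and*
$$z_k\lesssim\|y_k\|/v_k,\qquad E_{k+1}\lesssim z_k\sqrt{\lambda_k}.$$
*If $\|y_k\|\le2\|g_{k+1}\|$, then also $E_{k+1}\lesssim1+z_k\lambda_k$.*

*Proof.* Suppose that $v_k>0$. By (1.3), $u^Ty_k=v_k-a\ge(1-\sigma)v_k$. Since $z_k=\|y_k\|/u^Ty_k$, the first estimate follows, and
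$$|a|\le\max\{v_k,u^Ty_k\}\le\frac{\|y_k\|}{(1-\sigma)z_k}. \tag{2.7}$$

If truncation is active, then $\|d_{k+1}\|\le\|g_{k+1}\|$ and $-g_{k+1}^Td_{k+1}\ge(1-\eta)\|g_{k+1}\|^2$. Both bounds on $E_{k+1}$ follow, because $\lambda_kp_k\ge1$.

Otherwise, put $Q^2=\|g_\perp\|^2+Ka^2\ge\|g_{k+1}\|^2$. By (2.6), $\omega_k\|t\|\le\sqrt K$. Hence
$$-g_{k+1}^Td_{k+1}=Q^2+\omega_ka\,t^Tg_\perp\ge Q^2/2,\qquad \|d_{k+1}\|\le3\sqrt K\,Q.$$
This proves descent, as in [12], and gives $E_{k+1}\le6\sqrt K$. Finally,
$$\|d_{k+1}\|\le(1+\lambda_kz_k)\|g_{k+1}\|+2\lambda_kz_k^2|a|.$$
Together with (2.7) and $E_{k+1}\le2\|d_{k+1}\|/\|g_{k+1}\|$, this yields the last assertion. □

**Lemma 2.2.** *Under Assumption 1.1 and (1.3), $\|g_k\|^2\le2L\Delta$ and $\sum D_k\le L\Delta/\delta$.*

*Proof.* We have $f_k-\inf f\le\Delta$ and $f(x_k-g_k/L)\le f_k-\|g_k\|^2/(2L)$, which give the first bound. For the second, sum the inequalities
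$$\delta D_k\le L\delta v_k\|s_k\|\le L(f_k-f_{k+1}+\eta_k).\qquad\square$$

**Remark 1.** By *constant parameters* we mean a fixed $\theta$ and $\gamma=1+\nu(p-1)$ with a fixed $\nu\in[0,1]$, as in [7, (2.27)]. In this case $\lambda=(\theta+\nu)(1-1/p)+1/p$.

**Remark 2.** Let $0\le r\le1$. The rule $\theta=p^{-r}$, $\gamma=1$ has $p^{-r}\le\lambda\le2p^{-r}$. The same bounds hold for $\gamma=p^{1-r}$ combined with the optimally conditioned parameter $\theta=(\gamma-1)/(p-1)$ of Oren and Spedicato [15].

## 3 Convergence Analysis

The usual analysis requires a bound on $E_k$. Here we group the steps into blocks of length at most two. Each block either halves a potential or uses a definite part of the sum in Lemma 2.2.

**Theorem 3.1.** *If the rule satisfies (2.1), then $\mathcal N(R)\le\Phi_h(CR)$ for all $R\ge1$.*

*Proof.* Dividing $f$ and the $\eta_k$ by $\varepsilon$, we may assume that $\varepsilon=1$. Thus
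$$1\le\|g_k\|\le\sqrt2R\quad(k\le N),\qquad \sum D_k\le R^2/\delta.$$
Put $S=\Phi_h(C_1R)/(C_1R)^2$, where $C_1$ is a sufficiently large constant. We may assume that $S<\infty$.

Call step $k<N$ a *drop* if $\|y_k\|>2\|g_{k+1}\|$. For a drop, $\frac12\|y_k\|\le\|g_k\|\le\frac32\|y_k\|$. Lemma 2.1 and (2.1) therefore give
$$E_{k+1}\lesssim\psi(E_k),\qquad D_k\gtrsim\|g_k\|^2/E_k. \tag{3.1}$$
For any other step, since $\varphi(z_k)\ge1$, they give
$$E_{k+1}\lesssim\varphi(\|y_k\|/v_k). \tag{3.2}$$

Join each drop to the preceding step whenever that step is not a drop. All remaining steps form blocks of length one. Define $U_k=E_k$ if $k=1$ or step $k-1$ is a drop, and $U_k=1/v_k$ otherwise. In both cases $U_k\ge1/v_k$.

For a block leading from $x_k$ to $x_l$, let $\varrho=U_l/U_k$. We claim that
$$\varrho\le\tfrac12\qquad\text{or}\qquad \varrho^2\lesssim SD_{l-1}. \tag{3.3}$$

(i) Suppose that the block has two steps. Put $H=\|g_{k+1}\|$ and $z=H/v_k$. By (3.2), $E_{k+1}\lesssim\varphi(z)$. By (3.1) and (2.3),
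$$U_{k+2}=E_{k+2}\lesssim\psi(\varphi(z))=z\sqrt{\Lambda(z)}\le U_kH\sqrt{\Lambda(z)},\qquad D_{k+1}\gtrsim H^2/\varphi(z).$$
If $\varrho>1/2$, then $\Lambda(z)\gtrsim H^{-2}\ge1/(2R^2)$. For large $C_1$ this implies $\varphi(z)\Lambda(z)\le S$. Consequently
$$\varrho^2\lesssim H^2\Lambda(z)\le SH^2/\varphi(z)\lesssim SD_{k+1}.$$

(ii) Suppose that the block has one step. If it is a drop, then $U_k=E_k$, and we put $z=E_k$ and $m=1$. Otherwise $U_{k+1}=E_{k+1}/\|g_{k+1}\|$, and we put $z=\|y_k\|/v_k$ and $m=\min\{1,\|y_k\|\}$. In the latter case $\|y_k\|/\|g_{k+1}\|\le2m$. By (3.1) or (3.2), respectively,
$$\varrho\lesssim m\sqrt{h(z)},\qquad D_k\gtrsim m^2/z.$$
If $\varrho>1/2$, then $h(z)\gtrsim1$, and $\Lambda(z)\gtrsim1$ by (2.3). For large $C_1$ we obtain $S\ge\varphi(z)\Lambda(z)\gtrsim z$. Hence $\varrho^2\lesssim m^2\lesssim SD_k$. This proves (3.3).

Since $\log(2\varrho)\le4\varrho^2$, every block satisfies $\log\varrho\le-\log2+C_2SD_{l-1}$. There are at least $(N-1)/2$ blocks. Moreover, $U_1=1$ and $U_N\ge1/(\sqrt2R)$. Summation gives
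$$-\log(\sqrt2R)\le-\frac{N-1}{2}\log2+\frac{C_2SR^2}{\delta}.$$
Thus $N\lesssim SR^2\le\Phi_h(C_1R)$. The implied constant can be moved into the argument, because $\Phi_h(R)/R^2$ is nondecreasing. □

**Corollary 3.2.** *Let Assumption 1.1 and (1.3) hold.*

*(i) If $\lambda(p)\to0$ as $p\to\infty$, then $\liminf\|g_k\|=0$.*

*(ii) If $\lambda(p)=O(p^{-1/2})$, then $\sum\|g_k\|^2<\infty$.*

*Proof.* (i) Put $A=\sup\lambda$ and
$$h(z)=A^{-1}\sup_{\zeta\ge1}\ \min\{1,\zeta/z\}\,\lambda(\zeta^2).$$
This is a profile, it satisfies (2.1), and it tends to zero. The set in (2.4) is therefore bounded, so $\mathcal N(R)<\infty$ for every $R$.

(ii) Take $h(z)=\min\{1,1/z\}$. The estimates (3.1) and (3.2) did not use $\|g_k\|\ge1$, and they give $E_{k+1}\lesssim\sqrt{E_k}$. Hence $E_k$ is bounded. Now use $\|g_k\|=E_kv_k$, $(1-\sigma)v_k^2\le D_k$ and Lemma 2.2. □

## 4 Lower Bounds and Counterexamples

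As in [16] and [3], we first prescribe the gradients and then interpolate. We work in $\mathbb R^2$. Given $g_k$ and $d_k$, choose a unit normal $\mathbf n$ to $u$ and set
$$g_{k+1}=-au+b\mathbf n,\qquad b>0,\qquad |a|\le\sigma v_k. \tag{4.1}$$
The strong Wolfe curvature condition then holds. The direction $d_{k+1}=wu-b\mathbf n$ does not depend on the stepsize, and
$$v_{k+1}=\frac{b^2+aw}{\sqrt{b^2+w^2}}\le|a|+\frac{b^2}{|w|}. \tag{4.2}$$

**Lemma 4.1.** *Suppose that $\lambda_k\ge h(z_k)/A$ at the step considered. The following hold for either choice of $\mathbf n$.*

*(i) (A rise.) Let $b\ge2\|g_k\|$ and $a=\sigma v_k$. Then $b\le\|g_{k+1}\|\le2b$ and*
$$\frac wb\ge\frac{\sigma\varphi(b/v_k)}{4A},\qquad v_{k+1}\le\frac{5Ab}{\sigma\varphi(b/v_k)}. \tag{4.3}$$

*(ii) (A fall.) Let $18b\le\sigma\|g_k\|$ and $|a|=\min\{\sigma v_k,\,8b/\psi(E_k)\}$, with $a>0$ if the method is truncated. Then $b\le\|g_{k+1}\|\le9b$, and $w$ has the sign of $a$. If $0<\bar E\le E_k$ and $\sigma\|g_k\|\sqrt{h(\bar E)}\ge8b$, then*
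$$\frac{|w|}b\ge\frac{\psi(\bar E)}{4A},\qquad v_{k+1}\le\frac{12Ab}{\psi(\bar E)}. \tag{4.4}$$

*Proof.* The bounds on $\|g_{k+1}\|$ are immediate. Truncation can only increase $w$, so it suffices to estimate the value in (2.5).

(i) We have $\mathbf n^Ty_k\ge b/2$. Thus $t^T\mathbf n>0$ and $z_k\ge b/(2v_k)$. It follows that
$$w\ge\lambda_kz_k^2\sigma v_k\ge\frac{\sigma b\,\varphi(z_k)}{2A}\ge\frac{\sigma b\,\varphi(b/v_k)}{4A}.$$
The second inequality in (4.3) follows from (4.2) and $v_k\le b/\varphi(b/v_k)$.

(ii) We have $\|y_k\|\ge\|g_k\|/2$ and $u^Ty_k\le2v_k$. Hence $z_k\ge E_k/4$ and $z_k|a|\ge2b$. Therefore
$$|\omega_kt^Tg_\perp|\le\lambda_kz_kb\le\lambda_kz_k^2|a|/2.$$
So $w$ has the sign of $a$, and
$$|w|\ge\frac{\lambda_kz_k^2|a|}{2}\ge\frac{\psi(E_k)^2|a|}{32A}=\frac{\min\{\sigma\|g_k\|\varphi(E_k),\ 8b\psi(E_k)\}}{32A}\ge\frac{b\psi(\bar E)}{4A}.$$
The last step uses $\varphi(E_k)\ge\varphi(\bar E)=\sqrt{h(\bar E)}\,\psi(\bar E)$. Now apply (4.2). □

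The value $\bar E=1$ is always allowed. Consequently, when $a>0$, either kind of step turns the direction by at most $\chi=\operatorname{arccot}(\sigma/(4A))<\pi/2$. The choice of $\mathbf n$ determines the side. By always turning towards $d_1$, we keep all directions within the angle $\chi$ of $d_1$. We call this *steering*.

**Lemma 4.2.** *Let a finite or infinite sequence $(g_k,d_k)$ be generated by (4.1). Suppose that $\|g_k\|\le2H$, that $V=\sum v_k<\infty$, and that all $d_k$ lie within an angle $\chi<\pi/2$ of $d_1$. Then the sequence comes from a strong Wolfe run on some $f\in C^\infty(\mathbb R^2)$ satisfying Assumption 1.1, with*
$$L\Delta\le C_\chi(H^2+HV),$$
*where $C_\chi$ depends only on $\chi$.*

*Proof.* Starting from $x_1=0$ and $f_1=0$, put
$$x_{k+1}=x_k+Hd_k/\|d_k\|,\qquad f_{k+1}=f_k-Hv_k.$$
The decrease condition in (1.3) holds with $\eta_k=0$. Let $e=d_1/\|d_1\|$ and $\rho=H\cos\chi/4$. The numbers $e^Tx_k$ increase by at least $4\rho$ at each step.

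Let $F$ equal $f_k$ within distance $\rho$ of $e^Tx_k$. Join these intervals by rescaled copies of one smooth monotone transition, and extend $F$ by a constant at any free end. Let $B$ be a fixed smooth function, supported in the open unit disc and equal to 1 near the origin. Define
$$f(x)=F(e^Tx)+\sum_kB\big((x-x_k)/\rho\big)\,g_k^T(x-x_k).$$
The supports in the sum are disjoint, so $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Since $v_k\le2H$, the Hessian is $O(H^2/\rho^2+H/\rho)$. The sum is $O(H\rho)$ everywhere, so $\Delta\le HV+O(H^2)$. □

**Theorem 4.3.** *If the rule satisfies (2.2), then $\mathcal N(CR)\ge\Phi_h(R)$ for all $R\ge1$. The bound is witnessed by strong Wolfe runs on $C^\infty$ functions of two variables. If both (2.1) and (2.2) hold, then*
$$\Phi_h(R/C)\le\mathcal N(R)\le\Phi_h(CR)\qquad(R\ge C). \tag{4.5}$$

*Proof.* In (2.4), the value at $z=1$ exceeds the values at $z<1$. So fix $z_*\ge1$ with $\Lambda_*=\Lambda(z_*)\ge R^{-2}$, and put
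$$H=\frac{120A^2}{\sigma\sqrt{\Lambda_*}}.$$
Start with $\|g_1\|=1$. Alternate rises with $b=H$ and falls with $b=1$ and $a>0$, using steering. The size conditions of Lemma 4.1 hold inductively, and $1\le\|g_k\|\le2H$.

Let $Z_j=\min\{H/v_{2j-1},\,z_*\}$. By (4.3),
$$E_{2j}\ge H/v_{2j}\ge\bar E:=\sigma\varphi(Z_j)/(5A). \tag{4.6}$$
Since $h(\bar E)\ge h(\varphi(z_*))\ge\Lambda_*$, this $\bar E$ is allowed in (4.4). Using (2.3), we find
$$\frac H{v_{2j+1}}\ge\frac{\sigma H\,\psi(\varphi(Z_j))}{60A^2}=2Z_j\sqrt{\frac{\Lambda(Z_j)}{\Lambda_*}}\ge\frac{2\varphi(Z_j)}{h(z_*)}. \tag{4.7}$$
Therefore
$$\varphi(Z_{j+1})\ge Z_{j+1}h(z_*)\ge\min\{2\varphi(Z_j),\varphi(z_*)\}.$$
As $Z_1\ge1$, this gives $\varphi(Z_j)\ge\min\{2^{j-1},\varphi(z_*)\}$. Both $v_{2j-1}$ and $v_{2j}$ are $\lesssim H/\varphi(Z_j)$, so
$$\sum_{k\le N}v_k\lesssim H\big(1+N/\varphi(z_*)\big).$$

Take $N=\lceil R^2\varphi(z_*)\Lambda_*\rceil\le2R^2\varphi(z_*)\Lambda_*$. Lemma 4.2 realizes the first $N$ gradients with
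$$L\Delta\lesssim\Lambda_*^{-1}(1+2R^2\Lambda_*)\le3R^2.$$
Taking the supremum over $z_*$ proves the lower bound. Theorem 3.1 completes (4.5). □

**Corollary 4.4.** *Let $0<r\le1$, and suppose that $p^r\lambda(p)$ lies between two positive constants. Then, as $R\to\infty$,*
$$\mathcal N(R)=\Theta(R^q),\qquad q=\max\Big\{2,\ \frac{1-2r}{r(3-2r)}\Big\}.$$
*In particular, $q=2$ if and only if $r\ge1-\sqrt3/2$.*

*Proof.* For $r\le1/2$, take $h(z)=\min\{1,z^{-2r}\}$. For $z\ge1$,
$$\varphi(z)=z^{1-2r},\qquad \Lambda(z)=z^{-2r(3-2r)},\qquad \varphi(z)\Lambda(z)=z^{1-8r+4r^2}.$$
If $r\ge1-\sqrt3/2$, the supremum in (2.4) is 1. Otherwise it is attained where $\Lambda(z)=R^{-2}$. In both cases $\Phi_h(R)=R^q$.

For $r>1/2$, Theorem 3.1 with $h(z)=\min\{1,1/z\}$ gives $\mathcal N(R)\lesssim R^2$. For the reverse inequality we use the following case of [2, Theorem 1]. There is a numerical constant $c>0$ such that, for all $L,\Delta,\varepsilon>0$, some function with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ has this property: every sequence with $x_1=0$ and $x_{k+1}\in\operatorname{span}\{g_1,\dots,g_k\}$ needs at least $cL\Delta/\varepsilon^2$ terms to reach gradient norm $\varepsilon$. The iterates (1.2) form such a sequence. □

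We now turn to infinite runs.

**Theorem 4.5.** *In each case below there is a strong Wolfe run on a function $f\in C^\infty(\mathbb R^2)$ satisfying Assumption 1.1 with the stated properties.*

*(i) If $\inf\lambda>0$, then $\|g_k\|\ge1$ for all $k$.*

*(ii) If $\inf\lambda>0$ and the method is not truncated, then $\|g_k\|\ge1$ for all $k$ and $f$ has compact level sets. If also $\inf\theta>0$, the steps can be chosen with $g_{k+1}^Td_k=0$.*

*(iii) If (2.2) holds and $\varphi$ is unbounded, then $\limsup\|g_k\|\ge1$.*

*Proof.* (i) Now (2.2) holds with $h\equiv1$. Use the construction of Theorem 4.3 with $\Lambda_*=1$ and $Z_j=H/v_{2j-1}$. By (4.7), $Z_j\ge2^{j-1}H$. Thus $v_k=O(2^{-k/2})$, and Lemma 4.2 applies to the infinite sequence.

(ii) Use the same construction, but take $a<0$ in every fall. Instead of steering, choose $\mathbf n$ to make an acute angle with a fixed normal of $d_1$. The bounds (4.6) and (4.7) remain valid. By (4.3) and (4.4), the line spanned by the direction turns by at most $2^{1-j}/30$ in the $j$th rise and $2^{1-j}/6$ in the $j$th fall. These angles sum to at most $2/5$. Hence the choice of normals is well defined, and the lines converge.

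Take orthonormal coordinates with $e_1$ along the limiting line, oriented like $d_1$, and with $e_2$ the limit of the normals. Each fall reverses the direction. Thus
$$d_k/\|d_k\|=\pm e_1+O(2^{-k/2}),$$
with the periodic signs $+,+,-,-$. Also
$$g_{2j}=He_2+O(2^{-j}),\qquad g_{2j+1}=e_2+O(2^{-j}).$$

Let $\xi_1,\xi_2,\dots$ repeat the pattern $0,1,2,1$. Because of the signs, positive stepsizes can be chosen so that the first coordinate of $x_k$ is $\xi_k+1/(k+2)$. The steps have bounded length. After a translation, the second coordinate of $x_k$ is $O(2^{-k/2})$. Put
$$f_k=\sum_{i\ge k}v_i\|s_i\|=O(2^{-k/2}).$$
These values satisfy the decrease condition with $\eta_k=0$.

Choose a smooth $G$ equal to $H$ on $[1,\frac43]$ and to 1 on $[0,\frac13]\cup[2,\frac73]$. Let $\tilde f$ be smooth, equal to $G(e_1^Tx)\,e_2^Tx$ on an open disc containing the iterates, and equal to $\|x\|^2$ outside a larger disc. The residuals
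$$c_k=f_k-\tilde f(x_k),\qquad q_k=g_k-\nabla\tilde f(x_k)$$
are $O(2^{-k/2})$. With $B$ as in Lemma 4.2, set
$$f(x)=\tilde f(x)+\sum_kB\big((k+3)^2(x-x_k)\big)\big(c_k+q_k^T(x-x_k)\big).$$
For each $m$, the $k$th term has $C^m$ norm $O(k^{2m}2^{-k/2})$. The sum is therefore smooth and compactly supported. Every other iterate is farther than $(k+3)^{-2}$ from $x_k$, so $f$ has the prescribed values and gradients.

If $\inf\theta>0$, choose $A$ with $\omega\ge1/A$ and take $a=0$ throughout. In a rise, $t^T\mathbf n\ge H/(2v_k)$. In a fall, $\mathbf n^Tg_k\ge H\cos(1/30)$, so $t^T\mathbf n\le-E_k/2$. Since $w=\omega_kb\,t^T\mathbf n$, the signs of $w$ and the bounds (4.3) and (4.4) are as before. The rest of the construction is unchanged.

(iii) Choose $b_j\in(0,\sigma/18]$ with $\varphi(1/(9b_j))\ge2^j$, and start with $\|g_1\|=b_1$. Using steering, let step $2j-1$ be a rise with $b=1$, and let step $2j$ be a fall with $b=b_{j+1}$ and $a>0$. Then $v_{2j-1}\le9b_j\le2^{-j}$, and (4.3) gives $v_{2j}\lesssim2^{-j}$. Lemma 4.2 applies with $H=1$, and $\|g_{2j}\|\ge1$. □

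The table in Section 1 follows from Remark 2, Corollaries 3.2 and 4.4, and Theorem 4.5.

**Remark 3.** By Remark 1, the only constant parameters that guarantee convergence under Assumption 1.1 are $\theta=\nu=0$. They give the projected DFP formula
$$\beta_k=\frac{(d_k^Ty_k)(g_{k+1}^Ty_k)}{\|d_k\|^2\|y_k\|^2}-\frac{g_{k+1}^Td_k}{\|d_k\|^2}.$$
For every other constant pair, neither truncation alone nor boundedness of the iterates alone suffices. For $\theta=1$, cycling without truncation goes back to [16].

## 5 The Price on Quadratic Functions

Put $M=\sup_{R\ge1}\mathcal N(R)/R^2$. This is the best constant in a bound of $ML\Delta/\varepsilon^2$ iterations, valid for $\varepsilon^2\le L\Delta$. The function $x^2/2$ shows that $M\ge1$. We prove that a small $M$ forces slow convergence on quadratics. In this section $\theta(\cdot)$ and $\gamma(\cdot)$ are continuous, and no profile is assumed.

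Consider exact line searches on $f(x)=\frac12x^T\operatorname{diag}(\mu,1)x$, where $\mu=1/\kappa<1$. Suppose that $d_k$ is parallel to $(1,b)$ with $b>0$. Then $y_k$ is parallel to $(\mu,b)$, and $g_{k+1}=c\,(-b,1)$ for some $c$. Formula (1.4) gives
$$d_{k+1}=c\Big[(b,-1)+\frac{\omega_k(1-\mu)b}{\mu+b^2}\,(1,b)\Big]. \tag{5.1}$$
As $\omega_k\le1$, consecutive directions have slopes of opposite signs. Define $\chi_k\in(0,\pi/2)$ by $\tan\chi_k=\sqrt\kappa\,b$, where $b$ is the absolute slope of $d_k$. Then
$$p_k-1=\frac{(1-\mu)^2b^2}{(\mu+b^2)^2}=\frac{(\kappa-1)^2}{4\kappa}\sin^22\chi_k,\qquad \frac{f_{k+2}}{f_{k+1}}=\cos^2(\chi_k+\chi_{k+1}). \tag{5.2}$$
To see the last identity, pass to coordinates in which the Hessian is $I$. There $x_{k+1}$ is orthogonal to $d_k$, and the two search lines meet at the angle $\chi_k+\chi_{k+1}$.

The next lemma gives a zigzag of the kind familiar from steepest descent [1].

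**Lemma 5.1.** *If $\omega(p_0)\le1/4$ and $\kappa\ge4p_0$, then some run on this quadratic never terminates and has $f_{k+1}\ge(1-5p_0/\kappa)f_k$ for all $k\ge2$.*

*Proof.* Since $\omega\ge1/p$, we have $p_0\ge4$. As $b$ increases from $\sqrt\mu$ to 1, the value $p(b)$ in (5.2) decreases from more than $\kappa/4$ to less than 2. Thus $p(b_0)=p_0$ for some $b_0\in(\sqrt\mu,1)$, and $b_0^2\le1/(p_0-1)\le1/3$.

By (5.1), the new slope is $-b$ exactly when
$$2\omega(p(b))(1-\mu)b^2=(\mu+b^2)(1-b^2).$$
The left side is the smaller one at $b_0$ and the larger one at 1. Choose a root $b\in(b_0,1)$ and start from $g_1=-(1,b)$.

Then $g_2=c\,(-b,1)$ with $c=(1-\mu)b/(\mu+b^2)>0$. Each later gradient is the mirror image of its predecessor in the first axis, multiplied by $(b^2-\mu)/(b^2+\mu)>0$. Hence $\beta_k>0$, truncation is inactive, and the run does not terminate. By (5.2), the ratio of function values is at least
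$$1-\frac{4\kappa(p_0-1)}{(\kappa-1)^2}\ge1-\frac{5p_0}{\kappa}.\qquad\square$$

**Lemma 5.2.** *There is a constant $C_4\ge1$, depending only on $\delta,\sigma,\eta$, with the following property. If $z_0\ge C_4$ and $\omega\ge1/4$ on $[1,z_0^2]$, then $\mathcal N(C_4)\ge z_0$.*

*Proof.* We use the rises and falls of Theorem 4.5(i) with $A=4$, modified so that $z_k$ never exceeds $z_0$.

The gradient norms lie in $[1,2H]$. Lemma 2.1 therefore gives $z_k\lesssim1/v_k$ and $1/v_{k+1}\le E_{k+1}\lesssim z_k$. Hence there is a constant $C_3$ such that
$$v_{2j-1}\ge v_*:=C_3/z_0\quad\Longrightarrow\quad z_{2j-1},z_{2j}\le z_0.$$
Assume that $z_0\ge2C_3$. Whenever $v_*\le v_{2j-1}\le1$, Lemma 4.1 applies to both steps and gives $v_{2j}\lesssim v_{2j-1}$ and $v_{2j+1}\le v_{2j-1}/2$.

In each fall, choose the normal with $\mathbf n^Tg_{2j}>0$. By (4.6), $E_{2j}\ge2$, so $\mathbf n^Tg_{2j}>1$. Thus the choice $a=0$ would give $w\le0$. If the fall produces $v_{2j+1}<v_*$, decrease $a$ towards the nearest zero of $w$. At that zero, (4.2) gives $v_{2j+1}=1$. By continuity we can stop where $v_{2j+1}=v_*$. In all cases $w\ge0$ and
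$$v_*\le v_{2j+1}\le\max\{v_{2j-1}/2,\,v_*\}\le1/2.$$

The rise turns the direction by at most $1/30$. By (4.2), the sine of the turn in the fall is at most $v_{2j+1}\le1/2$. The two turns are to the same side, because $w>a$ in the rise. That side is free, so steering by pairs keeps all directions within $\pi/4$ of $d_1$.

For $N=\lceil z_0\rceil$ we have $\sum_{k\le N}v_k\lesssim1$. Lemma 4.2 now gives a run with $\|g_k\|\ge1$ for $k\le N$ and $L\Delta\lesssim1$. □

**Theorem 5.3.** *The constants below depend only on $\delta,\sigma,\eta$, and line searches on quadratics are exact.*

*(i) Let a continuous rule have $M<\infty$, and let $\kappa\ge CM^2$. On a quadratic in two variables with condition number $\kappa$ and minimum 0, some run never terminates and satisfies*
$$f_{k+1}\ge(1-CM^2/\kappa)f_k\qquad(k\ge2).$$

*(ii) For $p_0\ge1$, the untruncated method with $\theta(p)=\min\{1,\sqrt{p_0/p}\}$ and $\gamma=1$ has $M\lesssim\sqrt{p_0}$. It is the linear conjugate gradient method on every strictly convex quadratic, in any dimension, whose condition number satisfies $(\kappa+1)^2/(4\kappa)\le p_0$. On every strictly convex quadratic in two variables with minimum 0, it either terminates or satisfies*
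$$f_{k+1}\le\big(1-4(p_0-1)/\kappa\big)f_k\qquad(k\ge2).$$

*Proof.* (i) Put $z_0=2C_4^2M$. Then $z_0\ge C_4$ and $\mathcal N(C_4)<z_0$. By Lemma 5.2, $\omega(p_0)<1/4$ for some $p_0\le z_0^2$. Apply Lemma 5.1.

(ii) Hypothesis (2.1) holds with $A=2$ and $h(z)=\min\{1,\sqrt{p_0}/z\}$. Since $\varphi\le\sqrt{p_0}$, Theorem 3.1 gives the bound on $M$.

On a quadratic, the Kantorovich inequality gives $p_k\le(\kappa+1)^2/(4\kappa)$. If this is at most $p_0$, then $\omega_k=1$ at every step, which proves the second assertion.

In two variables, a step with $p_k\le p_0$ makes $d_{k+1}$ conjugate to $d_k$, and the method terminates. Otherwise $p_k>p_0$ for all $k$, and (5.2) gives $\sin^22\chi_k\ge4(p_0-1)/\kappa$. By concavity of the sine on $[0,\pi]$,
$$\sin(\chi_k+\chi_{k+1})\ge\min\{\sin2\chi_k,\ \sin2\chi_{k+1}\}.$$
The last identity in (5.2) finishes the proof. □

**Remark 4.** Consider the continuous rules that retain finite termination on all quadratics with condition number at most $\kappa$. By Theorem 5.3, the best nonconvex complexity bound among them has order exactly $\sqrt\kappa\,L\Delta/\varepsilon^2$. The rule in (ii) with $p_0=\kappa$ attains it.

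## 6 Conclusions and Discussions

A dynamic Broyden parameter can remove both truncation and boundedness from the convergence theorem of [7]. For rules comparable to a profile, (4.5) determines the resulting complexity. When $\lambda(p)$ has order $p^{-r}$, the three improvements have three different thresholds. Convergence requires $r>0$, optimal complexity requires $r\ge1-\sqrt3/2$, and convergence of the whole gradient sequence requires $r\ge1/2$. No continuous rule combines a bound of order $\varepsilon^{-2}$ with termination on all strictly convex quadratics.

These results have the same scope as the convergence theorems of [7] in two respects: there are no restarts, and every step accepted by the line search conditions is allowed. We have not shown that a particular line search routine selects the steps in our examples. The lower bounds also do not cover parameters that depend on an iteration counter or on the earlier history. Finally, the rate $1-\Theta(M^2/\kappa)$ is shown to be attainable only in two variables. The best rate in higher dimensions for a given $M$ remains open.
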